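# The Order of Convergence of the Rank One Tensor Method at Singular Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Frank and Schnabel proved that a practical tensor method for nonlinear equations has three-step Q-order $\frac32$ at a root where the Jacobian has a null space of dimension one and a second order condition holds. They observed one-step superlinear convergence in computation, but their analysis could not exclude cancellations that would interrupt it. We show that such cancellations are rare for generic large systems. Suppose that $F$ is analytic, that $n\ge 40$, and that two explicit generic rank conditions hold at the root. Then the method converges with one-step Q-order at least $1.16$ from all but a fraction $O(r^{1/6000})$ of the starting pairs of size $r$ in a funnel around the null space. In every dimension, under the original assumptions alone, we show that the R-order from every nearby starting point is at least $(1+\sqrt3)/2$, and that this value is attained. Finally, when the null space has dimension two, we exhibit an open set of problems and starting pairs for which the method is only linearly convergent. The algorithm is the original one, with one safeguard parameter restricted to a smaller range.

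## 1 Introduction

This paper concerns the solution of
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$
near a root $x^*$ at which $F'(x^*)$ is singular. At the simplest such roots Newton's method is linearly convergent with ratio $\frac12$; see Reddien [11], Decker, Keller and Kelley [3], and Griewank [5, 6].

Faster convergence can be obtained by modifying Newton's step [8], by deflation [9], or by following a homotopy path with a suitable endgame [7]. Anderson acceleration and Broyden's method at singular roots are studied in [2] and [10]. The tensor method of Schnabel and Frank [12] is attractive because it needs no knowledge of the singularity. It uses the same evaluations as Newton's method, and adds to the linear model a quadratic term that interpolates a past function value.

Its local theory is due to Feng, Frank and Schnabel [4]. For a null space of dimension one they proved $\|x_{k+3}-x^*\|\le K\|x_k-x^*\|^{3/2}$, which guarantees order $1.14$ per iteration. They left two convergence questions.

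The first is why the computed iterates converge one-step superlinearly. This would follow if the iterates stayed in a funnel around the null space. However, a cancellation in the null space component of a step can eject them, and this may happen at any one of infinitely many iterations. The second question concerns larger null spaces, where they expected that superlinear convergence could not be proved.

We obtain three results for the algorithm of [4], with its parameter $\epsilon_0$ below $\frac1{14}$ instead of $\frac13$.

* Under the assumptions of [4], the R-order is at least $(1+\sqrt3)/2\approx1.366$ from every nearby starting point, whatever cancellations occur. This cannot be improved (Theorem 4.3).
* Let $F$ also be analytic and satisfy Assumption 3.1, which is generic when $n\ge40$. Then from all but a vanishing fraction of the starting pairs in the funnel, the iterates never leave it and every step has Q-order at least $1.16$ (Theorem 5.6). This is the main result.
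* For an open set of problems with a two-dimensional null space, the method is only linearly convergent from an open set of starting pairs (Theorem 6.1).

The main proof discards, at each iteration, the starting pairs that come too close to a cancellation. This scheme follows the parameter exclusion arguments of one-dimensional dynamics [1]. The counting of preimages by polynomial approximation is an idea of Yomdin [13]. The new ingredient is a lower bound on the sensitivity of a late cancellation to the starting pair. It is needed because the iteration forgets its past at a doubly exponential rate.

Section 2 states the method, and section 3 gives notation and assumptions. Sections 4, 5 and 6 prove the three results in the order listed. Section 7 discusses what remains open.

## 2 The tensor method

Let $x$ be the current iterate, $x^-$ the previous one, and $s=x^--x$. Put $R(d)=F(x+d)-F(x)-F'(x)d$. The rank one tensor model is
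$$M(x+d)=F(x)+F'(x)d+\Big(\frac{s^Td}{s^Ts}\Big)^2R(s). \tag{2.1}$$
We write $|\cdot|$ for the Euclidean norm and $\mathcal K$ for the condition number.

**Algorithm 2.0.** Constants $C_1,C_2>0$, $0<\epsilon_0<\frac1{14}$, $0<\omega_1<\frac13$ and $\omega_2>3$ are given. Let $J=F'(x)$.

1. If $|F(x)|\le C_1/\mathcal K(J)^{1+\epsilon_0}$, let $d_N=-J^{-1}F(x)$. Otherwise let $d_N=-(J^TJ+C_2|F(x)|I)^{-1}J^TF(x)$.
2. Let $d_T$ minimize $|M(x+d)|$. If the model has roots, take the closer one.
3. If $d_T$ exists and $\omega_1|d_N|<|d_T|<\omega_2|d_N|$, set $x^+=x+d_T$. Otherwise set $x^+=x+d_N$.

The method starts from a pair $(x_0,x_1)$, or from $x_0$ alone with first step $d_N$. It stops if it reaches the root.

This is Algorithm 5.0 of [4]. The two branches of the final test are interchanged in the display of the report version; we follow its text and proofs.

## 3 Notation and assumptions

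We take $x^*=0$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $F$ and on fixed parameters, but never on the iteration number or the starting points. Sections 4 and 5 use the hypothesis of [4].

**Assumption 3.0.** *$F$ has two Lipschitz continuous derivatives, $F(0)=0$, and $F'(0)$ has rank $n-1$. Its left and right null vectors $u,v$ satisfy $u^TF''(0)vv\ne0$.*

After orthogonal changes of coordinates and multiplication of $F$ by a scalar, we can write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$ and $F=(g,f)$, where
$$g=Ay+O(|x|^2),\qquad f=t^2+O(|x||y|+|x|^3), \tag{3.1}$$
and $A$ is nonsingular. It follows that, near $0$,
$$|y|+|x|^2\lesssim|F(x)|. \tag{3.2}$$
We say that $x$ is *in the funnel* if $|y|\le|x|^{15/14}$.

We use two facts about $d_N$, valid near $0$, from [4, Lemmas 4.3 and 5.1 and the proof of the latter].

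* **(N1)** The point $x^+=x+d_N$ satisfies $|y^+|+|x^+|^2\lesssim|x|^2$.
* **(N2)** If $x$ is in the funnel, then $d_N$ is the Newton step and $|d_N|=(\frac12+o(1))|x|$.

Section 5 needs a further hypothesis. Define the $n\times n$ matrix
$$\Lambda=\big[\,\partial_t\partial_yF(0),\ \tfrac16\partial_t^3F(0)\,\big]=\begin{bmatrix}\Lambda_g\\ \Lambda_f\end{bmatrix}=\begin{bmatrix}B&*\\ b^T&*\end{bmatrix},$$
and put $G=(A^{-1}B)^T$.

**Assumption 3.1.** *$F$ is real analytic near $0$, the matrix $\Lambda$ is nonsingular, and the vectors $b,Gb,\dots,G^{38}b$ are linearly independent.*

The last condition forces $n\ge40$. For each such $n$, the two rank conditions exclude only a proper algebraic subset of the Taylor coefficients of degree at most three. Indeed, they hold when $A=I$, $B$ is a cyclic shift, $b$ is a coordinate vector, and the last column of $\Lambda$ is $(0,\dots,0,1)^T$.

## 4 Local convergence from an arbitrary starting point

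### 4.1 Introduction

An iterate that leaves the funnel must be unusually close to the root. We show that this gain pays for the slow steps that follow. The proof uses a potential that combines the error with the alignment of the last two iterates.

### 4.2 Analysis of a tensor step

Let $p=s/|s|=(p_y,p_t)$, and let $z^\perp$ denote the component of $z$ orthogonal to $p$. Since $R(d)=\frac12F''(x)dd+O(|d|^3)$,
$$|M(x+d)-F(x+d)|\lesssim|d||d^\perp|+|d|^2(|s|+|d|). \tag{4.1}$$

**Lemma 4.1.** *Let Assumption 3.0 hold, and let $x,x^-$ be near $0$.*

*(a) Every step of Algorithm 2.0 satisfies $|y^+|+|x^+|^2\lesssim|x|^2$.*

*(b) If $|p_y|$ is small, then $d_T$ exists. Every minimizer $z=(y_z,t_z)$ of $|M|$ satisfies*
$$|y_z|+|z|^2\lesssim|x|^2\big(|x^\perp|/|x|+|s|+|x|+|p_y|^2\big).$$

*Proof.* Taking $d=-x$ in (4.1) gives
$$|M(0)|\lesssim|x|^2\vartheta,\qquad \vartheta=|x^\perp|/|x|+|s|+|x|.$$
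Any minimizer $z=x+d$ has $|M(z)|\le|M(0)|$.

An accepted tensor step has $|d|\lesssim|x|$ by (N1), so (4.1) gives $|F(z)|\lesssim|x|^2$. With (3.2) and (N1), this proves (a).

For (b), put $\beta=p^Td$, so that $|d|\lesssim|\beta|+|d_y|$. The coefficient of $\beta^2$ in the last component of $M$ is close to $1$. If $|M(x+d)|\le\mu$, the two blocks of the model give
$$|d_y|\lesssim\mu+|x|+|x||\beta|+\beta^2,\qquad \beta^2\lesssim\mu+|x|^2+|x|(|\beta|+|d_y|).$$
Hence $\beta^2\lesssim\mu+|x|^2$. Thus minimizers exist, and they satisfy $|d|\lesssim|x|$.

Now $|d^\perp|\le|x^\perp|+|y_z|+|p_y||z|$. By (3.2) and (4.1),
$$|y_z|+|z|^2\lesssim|x|^2\vartheta+|x||y_z|+|x||p_y||z|.$$
The second term on the right is absorbed on the left, and the third is handled by Young's inequality. □

### 4.3 Local convergence of Algorithm 2.0

Let $\lambda=(1+\sqrt3)/2$, so that $\lambda^2=\lambda+\frac12$. Put $L_k=\log(1/|x_k|)$. If $x_k$ is in the funnel, let
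$$\alpha_k=-\log\max(|y_k|/|x_k|,\ |x_k|),$$
and otherwise let $\alpha_k=0$. Put $\bar\alpha_k=\min(\alpha_{k-1},\alpha_k)$, with $\bar\alpha_0=0$. Define
$$V_k=L_k+(\lambda-1)\alpha_k+\tfrac12\bar\alpha_k .$$
Then $L_k\le V_k\le\lambda^2L_k$. If the method starts from a pair, we set $\alpha_0=0$ and consider only $k\ge1$.

**Lemma 4.2.** *Under Assumption 3.0, $V_{k+1}\ge\lambda V_k-O(1)$ as long as the iterates are near $0$.*

*Proof.* Put $S=2L_k+\bar\alpha_k$. We first show that
$$|y_{k+1}|+|x_{k+1}|^2\lesssim e^{-S}. \tag{4.2}$$
If $\bar\alpha_k=0$, this is Lemma 4.1(a).

Otherwise $x_{k-1}$ and $x_k$ are both in the funnel. By (N2) and the acceptance test, $|s|\asymp|x_{k-1}|\gtrsim|x_k|$. Therefore $|p_y|$, $|x_k^\perp|/|x_k|$, $|s|$ and $|x_k|$ are all $O(e^{-\bar\alpha_k})$. By Lemma 4.1(b), the tensor step satisfies (4.2). Its length is $(1+o(1))|x_k|$, so it is accepted by (N2).

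Suppose that $x_{k+1}$ is outside the funnel. Then (4.2) gives $V_{k+1}=L_{k+1}\ge\frac{14}{15}S-O(1)$. This suffices, because
$$\lambda V_k=\lambda L_k+\tfrac12\alpha_k+\tfrac\lambda2\bar\alpha_k\le\lambda^2L_k+\tfrac\lambda2\bar\alpha_k$$
and $\lambda^2<\frac{28}{15}$.

Suppose that $x_{k+1}$ is in the funnel. Then (4.2) says that $L_{k+1}+\alpha_{k+1}\ge S-O(1)$. If $\alpha_{k+1}\ge\alpha_k$, we use $\alpha_{k+1}\le L_{k+1}$ to get
$$V_{k+1}\ge\tfrac\lambda2(L_{k+1}+\alpha_{k+1})+\tfrac12\alpha_k\ge\lambda V_k-O(1).$$
If $\alpha_{k+1}<\alpha_k$, then $V_{k+1}\ge S-(\frac32-\lambda)\alpha_k-O(1)$. Hence
$$V_{k+1}-\lambda V_k\ge(2-\lambda)(L_k-\alpha_k)+(1-\tfrac\lambda2)\bar\alpha_k-O(1)\ge-O(1).\qquad\square$$

**Theorem 4.3.** *Let Assumption 3.0 hold. There is a constant $K$ such that, from every $x_0$ near $0$, the iterates of Algorithm 2.0 satisfy*
$$|x_k|\le(K|x_0|)^{\lambda^{k-2}},\qquad \lambda=\tfrac{1+\sqrt3}{2}.$$
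*In every dimension there are problems and starting points for which the R-order is exactly $\lambda$.*

*Proof.* For a suitable constant $c>0$, Lemma 4.2 gives $V_k-c\ge\lambda^k(V_0-c)$ by induction. This inequality also keeps the iterates near $0$. Now use $L_k\ge V_k/\lambda^2$ and $V_0\ge L_0$.

For sharpness take $F=(y,\ t^2-t^3)$ and $x_0=(0,t_0)$ with $t_0>0$ small. The iterates stay on $y=0$, and the last component of the model is
$$t^2-t^3+(t-t_k)^2(t-t_{k-1}).$$
Its closer root is $t_{k+1}=(1+o(1))\,t_k\sqrt{t_{k-1}}$. This recurrence has order exactly $\lambda$. □

## 5 One-step convergence of the tensor method

### 5.1 Introduction

Throughout this section Assumptions 3.0 and 3.1 hold, $\epsilon=\frac1{150}$, and $r$ is sufficiently small. Fix $\kappa>0$, and let $\mathcal S_r$ be the set of starting pairs with
$$\tfrac r2\le|t_0|\le r,\qquad \tfrac14\le t_1/t_0\le\tfrac34,\qquad |y_i|\le\kappa r|t_i|\quad(i=0,1).$$
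These are the proportions of two consecutive Newton iterates converging along the null space.

We show first that each step is governed by three linear forms, and is fast unless one of them nearly vanishes. The main task is to prove that a nearly vanishing form depends strongly enough on the starting pair.

A step to a minimizer of the model nearly annihilates one direction of the state, and this could destroy the dependence. We avoid that direction by perturbing only the $y$ components of the last few iterates. The independence of $b,Gb,\dots$ makes such perturbations available. For the earlier iterates a crude bound is enough, since their logarithmic errors are so much smaller.

We use the variables
$$\theta_i=\frac{y_i}{t_i},\qquad \xi_i=(\theta_i,t_i),\qquad \rho_i=\frac{t_{i+1}}{t_i},\qquad Y_i=\frac{y_{i+1}}{t_i^2},\qquad \gamma_i=\frac{t_i}{\rho_i},$$
$$\eta_i=(\eta_i^y,\eta_i^t)=\Big(\frac{\theta_{i-1}-\theta_i}{1-\rho_{i-1}},\ t_{i-1}\Big),\qquad \ell_i=\log\frac1{|t_i|}.$$
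The chord from $x_i$ to $x_{i-1}$ has slope $\theta_i+\eta_i^y$, and
$$\xi_{i+1}=\gamma_i\,(Y_i,\rho_i^2). \tag{5.1}$$
When $|\rho_{i-1}|\le\frac34$ we also have
$$|t_{i-1}|\le|\eta_i|\lesssim|\xi_{i-1}|+|\xi_i|,\qquad |\xi_{i-1}|\le2|\eta_i|+|\xi_i|. \tag{5.2}$$

The three forms are
$$h^1=\Lambda_f\eta,\qquad h^2=\Lambda_f(\eta+\tfrac12\xi),\qquad h^3=b^TA^{-1}\Lambda_g\eta .$$
We call an index $i\ge1$ *regular* if
$$|h^a(\eta_i,\xi_i)|\ge|\eta_i||t_i|^\epsilon\qquad\text{for } a=1,2,3.$$

### 5.2 Analysis of a regular step

We drop the index $i$ and put $\mathcal M=(\mathcal M_g,\mathcal M_f)=t^{-2}M(t^2Y,t\rho)$. The symbol $O_q$ denotes an analytic function that vanishes to order at least $q$ at $(Y,\rho,\eta,\xi)=0$.

**Lemma 5.1.** *$\mathcal M$ is an analytic function of $(Y,\rho,\eta,\xi)$ near $0$. Near $0$, the roots of the model solve an analytic system $\mathcal E^R=0$, and its minimizers that are not roots solve an analytic system $\mathcal E^M=0$. These have the form*
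$$\mathcal E^R=\mathcal M=(AY+\Lambda_g\eta,\ h^1)+O_2,\qquad \mathcal E^M=(AY+\Lambda_g\eta,\ h^2-\rho)+O_2 .$$
*Moreover, $\mathcal M_f-\rho^2-h^1$ is $O_2$ and vanishes when $\eta=\xi=0$.*

*Proof.* Write $s=\sigma(\phi,1)$ and $d=\sigma'(\phi',1)$. Then
$$\phi=\theta+\eta^y,\qquad \sigma=\eta^t-t,\qquad \phi'=\frac{\theta-tY}{1-\rho},\qquad \sigma'=-t(1-\rho).$$
The function $\Gamma(x,\phi,\sigma)=R(\sigma(\phi,1))/\sigma^2$ is analytic, and its derivative in $(\phi,\sigma)$ at $0$ is $\Lambda$. By (2.1),
$$M(x+d)-F(x+d)=\sigma'^2\Big[\Big(\frac{1+\phi^T\phi'}{1+\phi^T\phi}\Big)^2\Gamma(x,\phi,\sigma)-\Gamma(x,\phi',\sigma')\Big].$$
The bracket vanishes when $(\phi,\sigma)=(\phi',\sigma')$. It therefore equals $\tilde\Lambda\cdot(\phi-\phi',\sigma-\sigma')$, where $\tilde\Lambda$ is an analytic matrix function of $(x,\phi,\sigma,\phi',\sigma')$ with value $\Lambda$ at $0$. Thus
$$\mathcal M=t^{-2}F(t^2Y,t\rho)+(1-\rho)^2\,\tilde\Lambda\cdot\Big(\eta^y+\frac{tY-\rho\theta}{1-\rho},\ \eta^t-\rho t\Big).$$
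With (3.1), this gives the assertions about $\mathcal M$. It also gives $\partial_\rho\mathcal M_f=2(\rho-h^2)+O_2$ and $\partial_\rho\mathcal M_g=O_1$.

Put $\nu=-(\partial_Y\mathcal M_g)^{-T}(\partial_Y\mathcal M_f)^T=O_1$. At a critical point of $|\mathcal M|^2$ with $\mathcal M\ne0$, we have
$$\mathcal M_g-\nu\mathcal M_f=0,\qquad -\tfrac12\big(\partial_\rho\mathcal M_f+\nu^T\partial_\rho\mathcal M_g\big)=0.$$
These equations define $\mathcal E^M$. □

**Lemma 5.2.** *Let $(x_0,x_1)\in\mathcal S_r$, and let the indices $1,\dots,k-1$ be regular. For $1\le i\le k$,*
$$|\xi_i|\lesssim|t_{i-1}|^{1-\epsilon}\le|\eta_i||t_{i-1}|^{-\epsilon},\qquad |\eta_i|\lesssim|t_i|^{0.328}. \tag{5.3}$$
*For $1\le i<k$, the tensor step from $x_i$ is accepted and has one of two types.*

* *Type R: $h^1<0$, the step is to a root, and $\rho_i^2\asymp|h^1|$.*
* *Type M: $h^1>0$, there is no root, $|\rho_i|\asymp|h^2|$, and $|b^TY_i|\asymp|h^3|$.*

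*In both cases $|\det\partial\mathcal E/\partial(Y,\rho)|\gtrsim|\rho_i|$ for the corresponding system $\mathcal E$, and*
$$|t_i|^\epsilon|\gamma_i||\eta_i|\lesssim|\xi_{i+1}|\lesssim|\gamma_i||\eta_i|, \tag{5.4}$$
$$\ell_i+\tfrac12\log\frac1{|\eta_i|}-O(1)\le\ell_{i+1}\le(1+\epsilon)\ell_i+\ell_{i-1}+O(1). \tag{5.5}$$
*In particular, $\ell_{i+1}\ge1.164\,\ell_i-O(1)\ge1.16\,\ell_i$.*

*Proof.* We use induction on $i$. The bounds (5.3) hold at $i=1$, since $|\xi_0|\asymp|\xi_1|\asymp|\eta_1|\asymp r$.

Assume (5.3) at a regular index $i$, which we omit from the notation. Then $|\theta|^2\le|t_{i-1}|\le|\eta|$ for small $r$. Lemma 4.1(b) shows that every minimizer of the model satisfies
$$|Y|+\rho^2\lesssim|\eta|, \tag{5.6}$$
with a constant that does not depend on the induction. Also $x_i$ is in the funnel, so the step is accepted by (N2).

In the region (5.6), Lemma 5.1 and (5.3) give
$$\mathcal M_f=\rho^2+h^1+O(|\eta|^{3/2}|t|^{-\epsilon})=\rho^2+(1+o(1))h^1 .$$

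If $h^1<0$, we solve $\mathcal M_g=0$ for $Y=O(|\eta|)$ as a function of $\rho=O(|\eta|^{1/2})$. The intermediate value theorem then gives a root, and every root has $\rho^2=(1+o(1))|h^1|$. The determinant in the statement is a nonzero bounded multiple of $2\rho+O(|\eta|+|\xi|)=(2+o(1))\rho$, and the multiplier is close to $\det A$.

If $h^1>0$, there is no root, so $\mathcal E^M=0$. This gives $|Y|+|\rho|\lesssim|\eta|+|\xi|$. The $O_2$ terms are then $O(|\eta|^2|t|^{-2\epsilon})=o(|\eta||t|^\epsilon)$. Hence $\rho=(1+o(1))h^2$ and $b^TY=-(1+o(1))h^3$. The determinant is bounded away from zero.

In both cases $|\rho|\gtrsim|\eta||t|^\epsilon$ and $|Y|+\rho^2\gtrsim|\eta||t|^\epsilon$. Together with (5.1), (5.2) and (5.6), these bounds give (5.4), (5.5) and $|\xi_{i+1}|\lesssim|t_i|^{1-\epsilon}$.

Finally, $|\eta_{i+1}|\lesssim|t_{i-1}|^{1-\epsilon}$ by (5.2). At most two applications of (5.5) give $\ell_{i+1}\le(3+3\epsilon+\epsilon^2)\ell_{i-1}+O(1)$. Since $(1-\epsilon)/(3+3\epsilon+\epsilon^2)>0.328$, we obtain (5.3) at $i+1$. □

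For small $r$, Lemma 4.2 gives $V_{i+1}\ge1.36V_i$. Since $\lambda^2<1.87$ and $\ell_i-L_i=o(1)$, the hypotheses of Lemma 5.2 also imply
$$\ell_i\le1.87\,(1.36)^{-(k-i)}\,\ell_k,\qquad 1\le i\le k. \tag{5.7}$$

Usually $\eta_i$ is dominated by $\xi_{i-1}$. We call an index $i\ge2$ *resonant* if $|\xi_i|\ge\frac12|\xi_{i-1}|$. The index $1$ is not resonant. By (5.2), every nonresonant index satisfies
$$|\xi_i|\lesssim|\xi_{i-1}|\asymp|\eta_i|. \tag{5.8}$$

**Lemma 5.3.** *Under the hypotheses of Lemma 5.2, the following hold.*

*(a) No two consecutive indices up to $k$ are resonant.*

*(b) If $k-1$ is resonant, then $h^1$ and $h^2$ satisfy the regularity inequality at $k$.*

*(c) The sum of $\ell_{i-1}$ over the resonant indices $i\in[k-37,\,k-2]$ is at most $0.87\,\ell_k$.*

*Proof.* Let $i<k$ be resonant. Then $|\xi_i|\ge\frac12|t_{i-1}|$, and so
$$|t_i|+|\xi_{i+1}|\lesssim|t_i|^{1-\epsilon}\lesssim|\xi_i||t_{i-1}|^{0.15}. \tag{5.9}$$
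This proves (a).

By (5.4), $|t_{i-1}|\lesssim|t_{i-1}||\eta_{i-1}|/|\rho_{i-1}|$. Thus $|\rho_{i-1}|\lesssim|\eta_{i-1}|$, and step $i-1$ has type M. Consequently
$$|b^T\theta_i|=|\gamma_{i-1}||b^TY_{i-1}|\gtrsim|\xi_i||t_{i-1}|^\epsilon .$$
Take $i=k-1$ and use (5.9). At index $k$ we get $|h^1|,|h^2|\gtrsim|\eta_k||t_{k-2}|^\epsilon$, which proves (b) for small $r$.

For (c), put $H_i=\log(1/|\eta_i|)$. By (5.5), step $i$ increases $\ell$ by at least $H_i/2-O(1)$.

If $i\le k-2$ is resonant, then $H_i$ and $H_{i+1}$ are both at least $(1-\epsilon)\ell_{i-1}-O(1)$. Moreover, $|\rho_{i-1}|\lesssim|\eta_{i-1}|$ shows that step $i-1$ contributes a further $H_{i-1}/2\ge0.164\,\ell_{i-1}-O(1)$. By (a), none of these contributions is counted twice. Hence $\ell_k\ge1.157\sum\ell_{i-1}-O(1)$. □

### 5.3 Analysis of the dependence on the starting pair

Fix the types of steps $1,\dots,k-1$, and let $\mathcal E_i$ be the system for step $i$. The iterates satisfy
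$$\begin{aligned}
&t_{i+1}=\rho_it_i &&(0\le i<k),\\
&(1-\rho_{i-1})\eta_i^y=\theta_{i-1}-\theta_i,\quad \eta_i^t=t_{i-1} &&(1\le i\le k),\\
&\mathcal E_i(Y_i,\rho_i,\eta_i,\xi_i)=0,\quad \rho_i\theta_{i+1}=t_iY_i &&(1\le i<k).
\end{aligned} \tag{5.10}$$
The Jacobian of (5.10) with respect to all variables other than $(\xi_0,\xi_1)$ is block triangular. By Lemma 5.2 it is nonsingular. So $h^a(\eta_k,\xi_k)$ is locally an analytic function of $(\xi_0,\xi_1)$.

**Lemma 5.4.** *Let $k$ be the first index that is not regular, and let $h$ be one of the forms that violates the regularity inequality there. Then its gradient with respect to $(\xi_0,\xi_1)$ satisfies*
$$|\nabla h|\gtrsim r^{-1}|\eta_k||t_k|^{0.97\epsilon}.$$

*Proof.* The case $k=1$ is immediate, since $b\ne0$ and $Gb\ne0$. Let $k\ge2$ and $j=\max(1,k-37)$. We construct a solution of the linearization of (5.10) with $\delta h=|\eta_k|$ and with $(\delta\xi_0,\delta\xi_1)$ small. The first three steps of the proof involve at most 37 iterations, so constants may accumulate there.

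*Step 1: the dual problem.* We require $\delta t_i=0$ for $j-1\le i\le k$. Write $u_i=\delta\theta_i$, $v_i=\delta\eta_i^y$ and $o_i=|\eta_i|^{1/2}$. All the arguments of $\mathcal E_i$ are $O(o_i)$, and $o_i\lesssim|t_i|^{0.164}$.

For $j\le i<k$, the linearized equations consist of the propagation rules
$$u_{i+1}=\gamma_i\big[-G^Tv_i+O(o_i)(v_i,u_i)\big],\qquad v_{i+1}=\frac{u_i-u_{i+1}}{1-\rho_i},$$
and one scalar constraint
$$b^Tv_i+\tfrac12e_i\,b^Tu_i+O(o_i)(v_i,u_i)=0. \tag{5.11}$$
Here $O(o_i)$ denotes a linear map of that norm, and $e_i$ is $0$ for type R and $1$ for type M.

We have $\delta h=N_k^Tv_k+Q_k^Tu_k$, where $(N_k,Q_k)$ is $(b,0)$, $(b,b/2)$ or $(Gb,0)$ for $h^1,h^2,h^3$ respectively.

Regard $\delta h$ as a functional of $(v_j,u_j)$. Its norm on the subspace defined by (5.11) is the least norm obtainable by adding multiples $\mu_i$ of the constraints. For any choice of the $\mu_i$, the resulting functional is $N_j^Tv_j+Q_j^Tu_j$, where
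$$\begin{aligned}
P_{i+1}&=Q_{i+1}-N_{i+1}/(1-\rho_i),\\
N_i&=-\gamma_iGP_{i+1}+\mu_ib+O(o_is_i),\\
Q_i&=N_{i+1}/(1-\rho_i)+\tfrac12e_i\mu_ib+O(o_is_i),
\end{aligned} \tag{5.12}$$
and $s_i=|\gamma_i||P_{i+1}|+|\mu_i|$. We need a lower bound that is uniform in the $\mu_i$.

*Step 2: the recursion without error terms.* Let $\bar N_i,\bar Q_i,\bar P_i$ solve (5.12) with the same $\mu_i$ and with the error terms deleted. Then $\bar P_{i+1}$ lies in the span of $b,\dots,G^{k-i}b$. Assumption 3.1 therefore gives
$$|\bar N_i|\asymp|\gamma_i||\bar P_{i+1}|+|\mu_i|,\qquad j\le i<k. \tag{5.13}$$
Put $w_i=|\eta_i||\bar N_i|$ and $W_i=\max(w_i,w_{i+1})$. By (5.4) and (5.13),
$$w_i\gtrsim|\xi_{i+1}||\bar P_{i+1}|. \tag{5.14}$$
By (5.12) and (5.13), $|\bar N_{i+1}|\lesssim|\bar P_i|+|\bar N_i|$. Thus, for $j<i<k$,
$$W_i\lesssim c_iW_{i-1},\qquad c_i=\max\Big(1,\frac{|\eta_{i+1}|}{|\xi_i|},\frac{|\eta_{i+1}|}{|\eta_i|}\Big). \tag{5.15}$$
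Define $c_j$ by the same formula, and put $W_{j-1}=w_j+W_j/c_j$. Then (5.15) also holds for $i=j$.

If neither $i$ nor $i+1$ is resonant, then $c_i\lesssim1$ by (5.8). If $i$ is resonant, its neighbors are not, and $|\eta_i|\lesssim|\xi_i|$. Hence
$$c_{i-1}c_i\lesssim\max\Big(1,\frac{|\eta_i|}{|\xi_{i-1}|}\Big)\max\Big(1,\frac{|\xi_i|}{|\eta_i|}\Big)\lesssim\max\Big(1,\frac{|\xi_i|}{|t_{i-1}|}\Big)\lesssim|t_{i-1}|^{-\epsilon}. \tag{5.16}$$
The same bound holds for either factor alone when the other is outside our range of indices. In particular $c_i\lesssim|t_i|^{-\epsilon}$ in all cases.

We have $W_{k-1}\ge w_k\asymp|\eta_k|$. We claim that a resonance at $k$ or at $k-1$ causes no loss.

* Suppose that $k$ is resonant. The three possible values of $(N_k,Q_k)$ all give $|\bar P_k|\gtrsim1$. By (5.14), $W_{k-2}\ge w_{k-1}\gtrsim|\xi_k|\gtrsim|\eta_k|$.
* Suppose that $k-1$ is resonant. By Lemma 5.3(b), $h=h^3$. Then $\bar N_{k-1}$ is a combination of $b$ and $G^2b$, so the coefficient of $Gb$ in $\bar P_{k-1}$ is $1/(1-\rho_{k-1})$. Thus $|\bar P_{k-1}|\gtrsim1$, and $W_{k-3}\ge w_{k-2}\gtrsim|\xi_{k-1}|\asymp|\eta_k|$.

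In every case, we can start (5.15) at an index from which only resonances $i\le k-2$ are met. By (5.16) and Lemma 5.3(c),
$$W_{j-1}\gtrsim|\eta_k||t_k|^{0.87\epsilon}. \tag{5.17}$$

*Step 3: the error terms.* Put $D_k=0$ and, for $j\le i<k$,
$$D_i=|t_i|^{-\epsilon}|\xi_{i+1}||P_{i+1}-\bar P_{i+1}|+o_iw_i .$$
By (5.4), (5.12) and (5.13),
$$|N_i-\bar N_i|\lesssim\frac{D_i}{|\eta_i|},\qquad |Q_i-\bar Q_i|\lesssim\frac{D_i}{|\eta_i|}+\frac{D_{i+1}}{|\eta_{i+1}|}. \tag{5.18}$$
By (5.2) and (5.3), $|\xi_i|\lesssim|t_i|^{-\epsilon}\min(|\eta_i|,|\eta_{i+1}|)$. Therefore
$$D_{i-1}\lesssim|t_i|^{-2\epsilon}(D_i+D_{i+1})+o_{i-1}w_{i-1}.$$
In view of (5.15), the ratios $Z_i=(D_i+D_{i+1})/W_i$ satisfy
$$Z_{k-1}\lesssim o_{k-1},\qquad Z_{i-1}\lesssim|t_i|^{-3\epsilon}Z_i+o_{i-1}.$$
Since $1.16\,(0.16-3\epsilon)>0.16$, backward induction gives $Z_i\lesssim|t_i|^{0.16}$.

Put $\beta=\min(|\eta_j|,|\eta_{j+1}|)$, and give $(v_j,u_j)$ the norm $\max(|v_j|/|\eta_j|,\ |u_j|/\beta)$. By (5.12) and (5.13), $|\bar N_{j+1}|\lesssim|\bar Q_j|+|\bar N_j|$. Also $\beta/|\eta_{j+1}|\ge1/c_j$. So the dual norm satisfies
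$$|\eta_j||\bar N_j|+\beta|\bar Q_j|\gtrsim W_{j-1}.$$
By (5.18), removing the bars changes the left side by at most
$$O(Z_jW_j)=O(|t_j|^{0.16-\epsilon}W_{j-1})=o(W_{j-1}).$$
Now (5.17) and duality give a solution of the linearized equations for $j\le i<k$ with
$$\delta h=|\eta_k|,\qquad |\delta\xi_{j-1}|+|\delta\xi_j|\lesssim|\eta_j||t_k|^{-0.87\epsilon}. \tag{5.19}$$
If $j=1$, then $|\eta_j|\asymp r$ and the lemma follows.

*Step 4: the earlier iterates.* Let $j=k-37>1$. Since $\partial_\eta\mathcal E_i$ is close to a nonsingular matrix, namely $\Lambda$, the linearized equations can be solved backward.

Put $m_i=|\delta\xi_i|+|\delta\xi_{i+1}|$. For $1\le i<j$, the definitions of $Y_i$ and $\rho_i$ give $|\delta Y_i|+|\delta\rho_i|\lesssim|t_i|^{-2}m_i$. The equation $\mathcal E_i=0$ gives the same bound for $|\delta\eta_i|$. Recovering $\delta\xi_{i-1}$ from $\delta\eta_i$ costs at most a further factor $O(|t_{i-1}|^{-1})$. Hence $m_{i-1}\le|t_i|^{-4}m_i$ for small $r$.

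Since $1/r\le e^{\ell_1}$, (5.7) yields
$$\frac{m_0}{r}\le m_{j-1}\exp\Big(5\sum_{i=1}^{j-1}\ell_i\Big),\qquad 5\sum_{i=1}^{j-1}\ell_i\le\frac{5\cdot1.87}{0.36\,(1.36)^{37}}\,\ell_k<0.1\,\epsilon\,\ell_k .$$
With (5.19), this gives $m_0\lesssim r|t_k|^{-0.97\epsilon}$. □

### 5.4 Local convergence of Algorithm 2.0

A gradient bound controls the measure of a sublevel set only if the function does not take each value too often. The next lemma supplies the count.

Let $\Phi=0$ be a square system in $N=O(k)$ unknowns, consisting of (5.10) and $2n$ affine equations with bounded coefficients. We consider zeros at which the unknowns are bounded and the arguments of each $\mathcal E_i$ lie in a fixed small ball.

**Lemma 5.5.** *For $L\ge N^2$, at most $(CL)^N$ of these zeros satisfy $|\det\Phi'|\ge e^{-L}$.*

*Proof.* The first and second derivatives of $\Phi$ have norm $O(N)$. At such a zero, therefore, $|\Phi'^{-1}|\le e^{O(L)}$.

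By the quantitative inverse function theorem there is a constant $C'$ with two properties. Distinct such zeros are at least $e^{-C'L}$ apart. Also, any map within $e^{-3C'L}$ of $\Phi$ in the $C^1$ norm has a nondegenerate zero within $e^{-2C'L}$ of each of them.

We obtain such a map by replacing each $\mathcal E_i$ with its Taylor polynomial of degree $O(L)$. By Bézout's theorem, this polynomial map has at most $(CL)^N$ nondegenerate zeros. □

**Theorem 5.6.** *Let Assumptions 3.0 and 3.1 hold, so that $F$ is analytic and $n\ge40$. Fix $\kappa>0$. For all sufficiently small $r$ there is a set $\mathcal B_r\subset\mathcal S_r$ with*
$$\operatorname{vol}(\mathcal B_r)\lesssim r^{1/6000}\operatorname{vol}(\mathcal S_r)$$
*such that, from every pair in $\mathcal S_r\setminus\mathcal B_r$, Algorithm 2.0 takes the tensor step at every iteration and*
$$|x_{k+1}|\le|x_k|^{1.16},\qquad |y_k|\le|x_k|^{1.49}\qquad\text{for all }k\ge1.$$

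*Proof.* Let $\mathcal B_r$ be the set of pairs for which some index is not regular. Outside $\mathcal B_r$, Lemma 5.2 gives the first inequality. The second follows from $|\theta_k|\lesssim|t_{k-1}|^{1-\epsilon}$ and $\ell_k\le(2+\epsilon)\ell_{k-1}+O(1)$.

We may measure volume in the coordinates $(\xi_0,\xi_1)$, since the Jacobian of this change of variables is constant on $\mathcal S_r$ up to bounded factors. In these coordinates $\mathcal S_r$ has volume $\asymp r^{2n}$ and lies in a cube of side $O(r)$.

Consider the pairs whose first irregular index is $k$. By Lemma 5.2,
$$r^{3^k}\le|t_k|\le r^{1.16^{k-1}}.$$
Divide these pairs into classes according to:

* the types of the $k-1$ earlier steps;
* a form $h$ that violates the regularity inequality;
* dyadic ranges $|\eta_k|\asymp E$ and $|t_k|\asymp\tau$;
* a coordinate $a$ of $(\xi_0,\xi_1)$ for which $|\partial_ah|$ is largest.

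There are at most $C^k\log^2(1/r)$ classes. In each of them, by Lemma 5.4,
$$|h|\lesssim E\tau^\epsilon,\qquad |\partial_ah|\gtrsim r^{-1}E\tau^{0.97\epsilon}. \tag{5.20}$$

Fix a class and a line parallel to coordinate $a$. Adjoin to (5.10) the $2n-1$ equations of the line and an equation $h=\text{const}$. Up to sign, the Jacobian determinant of this system is $\partial_ah$ times the block triangular determinant described after (5.10).

The diagonal blocks of the latter contribute $t_0$, powers of $\rho_i$ and $1-\rho_i$, and the determinants estimated in Lemma 5.2. At points of the class, the whole determinant is therefore at least $e^{-L}$ in absolute value, with $L=Ck3^k\log(1/r)$. By Lemma 5.5, $h$ takes each value at no more than
$$\mathcal N_k=\exp\big(Ck(k+\log\log(1/r))\big)$$
points of the class on this line.

By the area formula and (5.20), the class meets the line in a set of length $O(\mathcal N_k\,r\,\tau^{0.03\epsilon})$. Here $0.03\epsilon=\frac1{5000}$. Fubini's theorem and summation over all classes and all $k$ give
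$$\frac{\operatorname{vol}(\mathcal B_r)}{\operatorname{vol}(\mathcal S_r)}\lesssim\sum_{k\ge1}\exp\Big(Ck\big(k+\log\log\tfrac1r\big)-\frac{1.16^{k-1}}{5000}\log\tfrac1r\Big)\lesssim r^{1/6000}.\qquad\square$$

## 6 Local convergence with a two-dimensional null space

The preceding results depend on the Jacobian removing the error transverse to the previous step. In a larger null space part of that error persists. We show that the misalignment can then be stable.

Write $x=(y,w)$, with $y\in\mathbb R^{n-2}$ and $w\in\mathbb R^2=\mathbb C$. Let $F=(g,f)$ have two Lipschitz continuous derivatives, and suppose that
$$g=Ay+O(|x|^2),\qquad f=q(w)+O(|x||y|+|x|^3), \tag{6.1}$$
where $A$ is nonsingular and $q$ is a real quadratic map of $\mathbb R^2$.

**Theorem 6.1.** *Let $n\ge2$, and let $F$ satisfy (6.1) with $q$ sufficiently close to the complex square $w\mapsto w^2$. There are $\delta_1,\delta_2>0$ with the following property. Put $p=(x_0-x_1)/|x_0-x_1|=(p_y,p_w)$, and suppose that*
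$$|x_0|,|x_1|\le\delta_2,\qquad |y_1|\le|x_1|^{3/2},\qquad |p_y|\le\delta_1 .$$
*Suppose also that the acute angle $\psi$ between the lines spanned by $w_1$ and $p_w$ lies in $[\frac14,\frac45]$. Then Algorithm 2.0 takes the tensor step at every iteration, and*
$$\tfrac15|x_k|\le|x_{k+1}|\le\tfrac35|x_k|\qquad\text{for all }k\ge1.$$

*Proof.* First take $n=2$ and $F(w)=w^2$. By rotation, reflection and scaling, we may assume that the previous step is parallel to the real axis and that $w=c+i\sigma$, where $c=\cos\psi$ and $\sigma=\sin\psi$. The model is
$$w^2+2wd+(\operatorname{Re}d)^2.$$
It has two simple roots, given by $c(\operatorname{Re}d)^2+2\operatorname{Re}d+c=0$. The strictly closer one is
$$d=-\frac{c+i\sigma^2}{1+\sigma},\qquad w+d=\frac{\sigma(c+i)}{1+\sigma}.$$
The angle $\psi^+$ between the lines spanned by $d$ and $w+d$ therefore satisfies
$$\tan\psi^+=\cos^3\psi .$$
For $\psi\in[\frac14,\frac45]$ we obtain
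$$0.32<\psi^+<0.74,\qquad 0.24<|w+d|<0.592,\qquad 0.4<|d|<1 .$$
The Newton step has length $\frac12$, so the tensor step is accepted. Thus the interval of angles is mapped into its interior, and all the required inequalities are strict.

For general $F$, substitute $d=|x|D$, and divide the two blocks of the model by $|x|$ and $|x|^2$. On bounded sets of $D$, the resulting system is $C^1$ close to the following one, provided that $\delta_1$, $\delta_2$ and the distance from $q$ to $w^2$ are small. Its first block is $AD_y=0$. Its second block is the model above, plus a term linear in $D_y$.

The two simple roots persist, uniformly in $\psi$. There are no others, because $F'(x)$ is nonsingular and the model reduces to one quadratic equation in $p^Td$.

Furthermore, $\mathcal K(F'(x))\lesssim|x|^{-1}$ and $|F(x)|\lesssim|x|^{3/2}$. So $d_N$ is the Newton step, its length is $(\frac12+o(1))|x|$, and the tensor step is accepted. The bounds on the angle and on the ratio persist.

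The first block of the model gives $|y^+|\lesssim|x|^2$. Hence $|y^+|\le|x^+|^{3/2}$, and the new direction has $|p_y|\lesssim|x|^{1/2}$. If $\delta_2$ is small compared with $\delta_1^2$, the hypotheses hold for the next pair. Induction completes the proof. □

## 7 Discussion and conclusions

Theorem 5.6 confirms, for generic large analytic systems, the explanation proposed in [4] for the observed behavior of the tensor method. Most starting pairs in the funnel never meet a harmful cancellation. Theorem 4.3 shows that the remaining pairs still converge with R-order at least $(1+\sqrt3)/2$. That theorem needs neither analyticity nor a restriction on the dimension.

Theorem 6.1 confirms the expectation of [4] about larger null spaces for the rank one model. It does not cover models that interpolate several past points.

Theorem 5.6 has two limitations. First, we do not prove it for $n<40$. The number 40 is not optimized, but the argument needs enough dimensions to hold the null space components of several consecutive iterates fixed.

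Second, the theorem concerns starting pairs. Pairs in which $x_1$ is the exact Newton step from $x_0$ form a set of measure zero. The theorem covers such a start in the funnel only after a random perturbation of second order. Whether one-step superlinear convergence holds for almost every single starting point, in every dimension, remains open.
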